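# Unknown Externalities and Approximate Implementation by Anonymous Prices and Private Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner regulates a continuum of risk neutral agents without knowing their tastes or the externalities they impose on each other. He knows only bounds on the size and slope of payoffs, and how aggregate behavior affects one reference action. He collects no reports, keeps no records, and charges everyone who takes the same action the same price. We let him draw his price scheme at random and send private signals about the draw. With three or more actions, for each ε > 0 one such mechanism makes every equilibrium ε-efficient, without concavity or separability. Best response dynamics with any common step size reach ε-efficiency in time logarithmic in 1/ε. If types are additively separable, four rounds of strict dominance suffice. With two actions the result is false. The mechanism uses very large prices in rare states, but for separable types a spare action makes these unnecessary.

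JEL Classification Numbers: C72, C73, D62, D82, R48

## 1. Introduction

A driver who joins a queue delays everyone behind her. The cost of that delay depends on who those people are, when they hope to arrive, and how much they mind waiting. A highway authority sees none of this. It sees traffic counts.

Sandholm (2005) showed that counts can be enough. If each action is priced at the marginal externality it currently creates, the agents play a potential game whose potential is total utility, and myopic adjustment carries them to an efficient state. His theorem has four substantial hypotheses:

- The planner knows the externality.
- Private information enters payoffs additively, so that all agents suffer equally from congestion.
- Total payoffs are concave.
- Behavior adjusts continuously or in small steps.

In comparing his scheme with a mechanism built from reports and forcing contracts, he identifies concavity and separability as the costs of relying on prices. He also suggests, in his footnote 26, that small steps may be inessential. (We use the numbering of the June 2004 version throughout.)

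We show that anonymous prices can achieve approximate efficiency with all four hypotheses removed at once. Our planner draws a state, which determines a price scheme, and hands out private signals about that state at random. He then charges each agent according to her action and the current action distribution. He need not know who received which signal.

Our main theorem assumes at least three actions, known bounds on the size and slope of payoffs, and one reference action, such as staying home, whose dependence on aggregate behavior is known. For each ε > 0 it provides a single mechanism under which every equilibrium of every such economy is ε-efficient. Best response dynamics with a common step size reach ε-efficiency from any initial condition. If everyone revises in every period, they do so in five periods. In separable economies, ε-efficiency follows from four rounds of strict dominance, and so survives arbitrary timing of revisions.

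The mechanism lets small groups of agents face trial prices at controlled levels of congestion, and lets their choices determine the prices that everyone else expects to pay. The obstacle is anonymity. Anyone whose choice affects today's prices also faces those prices. So when a small group has a large influence on the population, the population has a very large influence on the group, and the group's choices cease to be informative.

With two actions this reciprocity cannot be avoided, and we prove that no mechanism of our kind works. With three, *a group that chooses between actions 1 and 3 can set the price of action 2 without caring what that price is*. Influence then runs in only one direction. The resulting prices do not come from a potential function, and we prove that they cannot.

Earlier work relaxes Sandholm's hypotheses separately. Sandholm (2007) drops concavity, but assumes a known externality and logit choice, and obtains efficiency only in the sense of stochastic stability. Lahkar and Mukherjee (2021) retain concavity conditions, while Bandhu and Lahkar (2021) handle multiple equilibria by returning to dominant strategy mechanisms. Maheshwari et al. (2024) accommodate many learning rules by moving prices slowly, but their planner can evaluate the externality. Fujishima (2025) allows unequal values of time, known to the planner, and proves stability under the replicator dynamic for two groups and two routes. Morris, Oyama, and Takahashi (2024) and Koessler, Scarsini, and Tomala (2025) use private signals for full implementation in known games that are supermodular or have a concave potential.

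Several of our ingredients are borrowed. Lotteries that different agents value differently come from Crémer and McLean (1988), and the use of rare events to start a dominance argument from Abreu and Matsushima (1992). Learning demand from other agents is the theme of Segal (2003) and Wager and Xu (2021). Prices that hold demand fixed whatever agents expect are the insulating tariffs of Dybvig and Spatt (1983) and Weyl (2010). Players serve as logical gates in Daskalakis, Goldberg, and Papadimitriou (2009) and, for anonymous games, in Chen, Durfee, and Orfanou (2015). What we add is a way to connect these ingredients using only uniform prices on the original actions.

Section 2 presents the model, Section 3 states the results, and Section 4 proves the main theorem. Section 5 obtains bounded prices, and Section 6 gives applications. Section 7 compares mechanisms, and Section 8 concludes.

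## 2. The Model

### 2.1 Population Games

A unit mass of agents choose from $S=\{1,\dots,n\}$. Let $X$ be the simplex of action distributions, with vertices $e_i$. We write $|\cdot|$ for the $\ell^1$ norm and $\|\cdot\|$ for the maximum norm.

Fix $L\ge1$. A *type* is a function $u:X\to[-1,1]^n$ with

$$u_1\equiv0\qquad\text{and}\qquad\|u(x)-u(x')\|\le L|x-x'|.$$

Here $u_i(x)$ is the payoff to action $i$, measured relative to action 1. A *type distribution* $\mu$ is any finitely supported distribution over types. It is *separable* if any two types in its support differ by a constant vector.

An *allocation* $z$ gives each type an action distribution $z_u\in X$. Its aggregate is $x(z)=\sum_u\mu_uz_u$, and its *total utility* is

$$\bar U(z)=G(x(z))+\sum_u\mu_u\,z_u\cdot u(x(z)).$$

The $L$-Lipschitz function $G:X\to[-1,1]$ records the effect of aggregate behavior on the payoff to action 1 and on any outside parties. It is zero if action 1 is an unaffected outside option and there are no outside parties. The planner knows $n$, $L$, and $G$, and nothing about $\mu$.

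Let $\bar U^*$ be the maximum of $\bar U$, and put $d(z,z')=\sum_u\mu_u|z_u-z'_u|$. Then

$$|\bar U|\le2,\qquad|\bar U(z)-\bar U(z')|\le3L\,d(z,z').\tag{1}$$

Sandholm's payoffs $F_i(x)+\theta_i$ give the separable case $u_i=F_i-F_1+\theta_i-\theta_1$, $G=F_1$. Our normalization then amounts to a choice of monetary unit, provided that a bound on types is known.

### 2.2 Price Schemes with Signals

A *price scheme with signals* consists of:

- a finite set of states $\omega$, each with positive probability;
- for each state, a distribution $Q_\omega$ over a finite set of signals;
- for each state, a Lipschitz price function $P^\omega:X\to\mathbf R^n$.

In state $\omega$, a fraction $Q_\omega(s)$ of each type privately observes signal $s$. Everyone who chooses action $i$ pays $P^\omega_i(x)$, whatever her signal.

A *profile* $\sigma$ specifies $\sigma_{u,s}\in X$ for each type and signal. In state $\omega$ it produces the allocation $z^\omega_u=\sum_sQ_\omega(s)\sigma_{u,s}$, with aggregate $x^\omega$. The payoff vector of type $u$ at signal $s$ is

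$$U_{u,s}(\sigma)=E\big[u(x^\omega)-P^\omega(x^\omega)\,\big|\,s\big].$$

A profile is a *best response* to $\sigma$ if each pair $(u,s)$ uses only actions that maximize $U_{u,s}(\sigma)$. A *Nash equilibrium* is a best response to itself, and one exists by Kakutani's theorem.

The *loss* of $\sigma$ is $\bar U^*-E\,\bar U(z^\omega)$. We call $\sigma$ *ε-efficient* if its loss is at most ε.

### 2.3 Adjustment and Dominance

As in Ely and Sandholm (2005), it is the profile that evolves. A *best response path* with step size $\lambda\in(0,1]$ satisfies

$$\sigma^{t+1}=(1-\lambda)\sigma^t+\lambda\tilde\sigma^t,$$

where $\tilde\sigma^t$ is any best response to $\sigma^t$. When $\lambda=1$ there is no inertia.

Let $\Sigma_0$ be the set of all profiles. Obtain $\Sigma_{k+1}$ from $\Sigma_k$ by requiring $\sigma_{u,s}=e_i$ whenever $i$ is the unique optimal action for $(u,s)$ at every profile in $\Sigma_k$. Each $\Sigma_k$ is compact, and contains every profile that survives $k$ rounds of deletion of strictly dominated actions.

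Finally, call a path of profiles, in discrete or continuous time, *responsive* if it has the following property. Whenever an action $i$ beats all others for $(u,s)$ by a fixed positive margin from some date on, $\sigma^t_{u,s}\to e_i$.

## 3. Implementation

**Theorem 3.1** (Approximate Global Implementation). *Let $n\ge3$ and $\varepsilon\in(0,1)$. There is a price scheme with signals, depending only on $n$, $L$, $G$, and ε, such that for every type distribution $\mu$:*

*(i) Every Nash equilibrium is ε-efficient.*

*(ii) On every best response path, $\sigma^t$ is ε-efficient for all $t\ge K\lambda^{-1}n\log(nL/\varepsilon)$, where $K$ is an absolute constant. If $\lambda=1$, this holds for all $t\ge5$.*

*(iii) If $\mu$ is separable, every profile in $\Sigma_4$ is ε-efficient.*

Part (iii) yields convergence under weak assumptions about behavior, by an argument in the spirit of Milgrom and Roberts (1991).

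**Corollary 3.2.** *Under this scheme, if $\mu$ is separable, the limit superior of the loss along every responsive path is at most ε.*

*Proof.* Suppose the path approaches $\Sigma_k$. By compactness and continuity, an action that is uniquely optimal throughout $\Sigma_k$ eventually wins by a fixed margin along the path. So the path approaches $\Sigma_{k+1}$. By induction it approaches $\Sigma_4$, and the loss is continuous. ■

A path is responsive if each agent switches to a best response at infinitely many dates and otherwise stays put. It does not matter how those dates are chosen or how many agents move together. Pairwise comparison dynamics and interior replicator trajectories are also responsive.

The next theorem shows that approximation, private signals, and a third action are each needed. Say that prices are *potential* if for every $\omega$ there is a $C^1$ function $\Pi^\omega$ on $X$ whose derivative in each direction $e_i-e_j$ is $P^\omega_i-P^\omega_j$. When $n=2$, all prices are potential.

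**Theorem 3.3** (Limits of Implementation). *Let $n\ge2$ and $G\equiv0$. Suppose that a price scheme with signals makes every Nash equilibrium ε-efficient for every $\mu$ consisting of a single type. Then:*

*(i) $\varepsilon>0$.*

*(ii) If in each state all agents receive the same signal, then $\varepsilon\ge1/48$.*

*(iii) If prices are potential, and in particular if $n=2$, then $\varepsilon>1/121$.*

The proof is in the Appendix.

## 4. Analysis

Sections 4.1 and 4.2 are valid for every $n\ge2$ and every $0<\eta\le1/(20nL)$. To prove Theorem 3.1 we take $\eta=\varepsilon/(20nL)$.

### 4.1 Smoothed Demand

For $v\in\mathbf R^n$, let $\Lambda(v)=\eta\log\sum_ie^{v_i/\eta}$, and let $\ell(v)=\nabla\Lambda(v)\in X$ be the logit choice probabilities. We use the elementary bounds

$$\max_iv_i\le\Lambda(v)\le\ell(v)\cdot v+\eta\log n,\qquad|\ell(v)-\ell(v')|\le\tfrac2\eta\|v-v'\|.\tag{2}$$

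Define surplus and demand at congestion $x$ and prices $p$ by

$$C(x,p)=\sum_u\mu_u\Lambda(u(x)-p),\qquad D(x,p)=\sum_u\mu_u\ell(u(x)-p)=-\nabla_pC(x,p).$$

Let $Y=\{y\in X:\min_iy_i\ge\eta\}$ and $\mathcal P=\{p:p_1=0,\ \|p\|\le2\}$.

**Lemma 4.1.** *For $x\in X$ and $y\in Y$ there is a unique $p$ with $p_1=0$ and $D(x,p)=y$. It lies in $\mathcal P$ and is a $2nL$-Lipschitz function of $x$.*

*Proof.* The function $C(x,p)+p\cdot y$ is at least $-1+\eta(\max_ip_i-\min_ip_i)$. It therefore attains a minimum on $\{p_1=0\}$, and there $D(x,p)=y$. At any solution, $y_i/y_1$ lies between $e^{(-1-p_i)/\eta}$ and $e^{(1-p_i)/\eta}$. Hence $|p_i|\le1+\eta\log(1/\eta)\le2$.

Let $p$ and $p'$ be solutions at $x$ and $x'$, and suppose that $\|p'-p\|>2nL|x-x'|$. One of the numbers $p'_i-p_i$ is zero, so when they are sorted, two consecutive ones differ by more than $2L|x-x'|$. For every type, each action above this gap loses value relative to each action below it. Total demand for the former actions strictly falls, a contradiction. Taking $x'=x$ gives uniqueness. ■

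### 4.2 Tables and Targets

Put $\zeta=\eta^2/(12n^3L)$. Choose a finite grid $A\subset X\times\mathcal P$ such that every $(x,p)\in X\times\mathcal P$ has some $(x',p')\in A$ with $L|x-x'|+\|p-p'\|\le\eta\zeta/8$. Set

$$h=\frac{\zeta}{2n},\quad J=\Big\lceil\frac{n\,\#A}{\eta}\Big\rceil,\quad\delta=\frac h{8J},\quad\rho=\frac{\eta\delta}{32n},\quad\gamma=\frac{\rho}{24nL}.$$

With a regular grid, $\log\#A$, $\log(1/\delta)$, and $\log(1/\gamma)$ are all $O(n\log(1/\eta))$.

We summarize demand by rounding it, and use the familiar device of a random offset to stay away from boundaries. An *offset* is a number $\tau\in\{0,h/J,\dots,(J-1)h/J\}$. Given $\tau$, a *box* is a product of $n$ intervals $[\tau+kh,\tau+(k+1)h]$, $k\in\mathbf Z$, that meets $X$. A list of boxes $c=(c_a)_{a\in A}$ *fits* $\mu$ if $D(a)\in c_a$ for every $a$. A *table* is a list that fits some type distribution. There are finitely many tables.

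Call $\tau$ *good* for $\mu$ if every number $D_i(a)$ is at distance at least $4\delta=h/(2J)$ from $\tau+h\mathbf Z$. In that case exactly one table fits $\mu$. Each of these $n\,\#A$ numbers spoils at most one offset, so a uniformly drawn offset is good with probability at least $1-\eta$.

For $y\in Y$ define

$$W(y)=G(y)+\min_{p\in\mathcal P}\big(C(y,p)+p\cdot y\big).$$

For each table $c$, select one type distribution that it fits, and denote that distribution's functions by $C^c$, $D^c$, and $W^c$. Let the *target* $y^c$ maximize $W^c$ on $Y$. Let $p^c(x)$ be the solution of $D^c(x,p)=y^c$ given by Lemma 4.1. Extend each component of $p^c$ to $\mathbf R^n$ with the same Lipschitz constant.

The next lemma shows that these prices serve every economy that the table fits.

**Lemma 4.2.** *Suppose that $c$ fits $\mu$. Then:*

*(a) $|D(x,p^c(x))-y^c|\le\zeta$ for all $x\in X$.*

*(b) The allocation $\hat z_u=\ell(u(y^c)-p^c(y^c))$ satisfies $\bar U(\hat z)\ge\bar U^*-10nL\eta$.*

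*Proof.* On $A$ we have $|D-D^c|\le nh=\zeta/2$. By (2) and the choice of $A$, it follows that $|D-D^c|\le\zeta$ on all of $X\times\mathcal P$. This gives (a).

At $\bar p=(0,2,\dots,2)$, action 1 is best for every type. So both $C(y,\bar p)$ and $C^c(y,\bar p)$ lie in $[0,\eta\log n]$. Integrating demand along the segment from $\bar p$ to $p\in\mathcal P$ gives $|C-C^c|\le\eta\log n+4\zeta$. The same bound holds for $|W-W^c|$.

Now mix an efficient allocation with uniform play, giving the latter weight $n\eta$. The result $z$ has $y=x(z)\in Y$, and $\bar U(z)\ge\bar U^*-6nL\eta$ by (1). Since $\Lambda(u(y)-p)\ge z_u\cdot(u(y)-p)$ for every $p$, we have $W(y)\ge\bar U(z)$. Therefore

$$W(y^c)\ge\bar U^*-6nL\eta-2\eta\log n-8\zeta.$$

Finally, put $p=p^c(y^c)$. By (a), $|x(\hat z)-y^c|\le\zeta$. Using this and then (2),

$$\begin{aligned}\bar U(\hat z)&\ge G(y^c)+\sum_u\mu_u\hat z_u\cdot(u(y^c)-p)+p\cdot y^c-(2L+2)\zeta\\&\ge W(y^c)-\eta\log n-(2L+2)\zeta.\end{aligned}$$

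The errors sum to at most $10nL\eta$. ■

Our agents optimize exactly. We will reproduce logit demand by giving them slightly different expected prices. Call action $i$ *clearly best* in $v\in\mathbf R^n$ if $v_i>v_j+2\rho$ for all $j\ne i$. Such an action is uniquely optimal in every vector within $\rho$ of $v$.

**Lemma 4.3.** *There is a finitely supported distribution $\nu$ of vectors $\xi$, with $\|\xi\|\le\eta\log(8n^2/\delta)$, that has two properties for every $v$. With probability at least $1-\delta$, some action is clearly best in $v+\xi$. Any choice rule that takes this action when it exists yields an action distribution within $\delta$ of $\ell(v)$.*

*Proof.* Let $g$ have independent Gumbel components of scale $\eta$. By the logit formula and (2), action $i$ beats all others in $v+g$ by more than $4\rho$ with probability

$$\ell_i(v-4\rho e_i)\ge\ell_i(v)-\delta/(4n).$$

Also $\Pr(|g_i|>\eta t)\le2e^{-t}$, so $\|g\|$ exceeds the stated bound with probability at most $\delta/(4n)$. Put $\xi=0$ in that event. Otherwise, round each component of $g$ toward zero to a multiple of $\rho$.

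Each action $i$ is then clearly best in $v+\xi$ with probability at least $\ell_i(v)-\delta/(2n)$. Both claims follow. ■

In separable economies, the prices $p^c$ fix nearly every individual's choice, as well as aggregate demand.

**Lemma 4.4.** *Suppose that $\mu$ is separable and $c$ fits $\mu$. Call $(u,\xi)$ regular if one action is clearly best in $u(b)-p^c(b)+\xi$ for all $b\in X$. If $\xi$ is distributed as $\nu$ within each type, and all regular pairs take this action, then the resulting allocation $z$ satisfies $d(z,\hat z)\le\eta$.*

*Proof.* Let $i_b(u,\xi)$ be the smallest index maximizing $u(b)-p^c(b)+\xi$. By Lemmas 4.2(a) and 4.3, its distribution under $\mu\otimes\nu$ is within $2\zeta$ of $y^c$.

When $b$ is replaced by $b'$, separability implies that all payoff vectors change by the same vector $w$. A pair that switches from $i$ to $j$ must have $w_j>w_i$. So nobody leaves a set of the form $\{k:w_k\ge t\}$, and every switcher enters one of at most $n-1$ such sets. The mass choosing any set of actions changes by at most $2\zeta$. Thus $i_b\ne i_{b'}$ on a mass of at most $2n\zeta$.

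For $i\ne j$, let $b^{ij}\in X$ minimize the advantage of $i$ over $j$ in $u(b)-p^c(b)$. By separability, the same point serves for all types. Outside a mass of $n^2(2n\zeta+\delta)\le3n^3\zeta$, the action $i_{y^c}(u,\xi)$ is clearly best at every one of the points $b^{ij}$. It is then clearly best at every $b$.

Hence $z$ is within $6n^3\zeta$ of the allocation generated by $i_{y^c}$, which is within $\delta$ of $\hat z$. The sum of these distances is less than $\eta$. ■

### 4.3 The Mechanism

Now let $n\ge3$. For each $j\ge2$, fix an action $j'\notin\{1,j\}$. This is the only use of the third action.

The planner draws $\tau$ uniformly and includes it in every signal, so that each offset defines a separate game. Given $\tau$, there are four kinds of signals:

- a *directive* $\langle i\rangle$ for each action $i$;
- signals $(a,\xi)$, which form *test group* $a$, for each $a\in A$;
- a *relay* $(c,j)$ for each table $c$ and each $j\ge2$;
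- signals $(0,\xi)$, which form the *main group*.

Here $\xi$ ranges over the support of $\nu$. Agents assigned to a group receive its signals in the proportions $\nu$.

Given $\tau$, the probabilities of the states are proportional to the weights below. The number $\kappa>0$ is chosen last.

| State | Weight | Signals |
|---|---|---|
| Ordinary | $1$ | Everyone is in the main group. |
| Trial $a=(x,p)$ | $\eta/\#A$ | Fraction $\gamma$ is in test group $a$; fraction $(1-\gamma)x_i$ gets $\langle i\rangle$. |
| Reading $(c,j,a)$ | $\kappa$ | Fraction $1-\gamma$ is in test group $a$; fraction $\gamma$ gets $(c,j)$. |
| Billing $(c,j)$ | $\kappa$ | Fraction $1/4$ is in the main group; fraction $3/4$ gets $(c,j)$. |
| Solo $s$ | $\kappa\nu(\xi)$ if $s$ is a group signal with component $\xi$; otherwise $\kappa$ | Everyone gets $s$. |

A relay assigns each of its reading states the posterior probability $\pi_R=\gamma/(\gamma\,\#A+7/4)$, which does not depend on $\kappa$. All main group signals assign each billing state the same posterior probability, which we call $\pi_B$.

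Prices are zero in the ordinary and trial states. In reading state $(c,j,a)$, only action $j'$ is priced:

$$P_{j'}(x)=\frac{4}{\delta\pi_R}\operatorname{dist}(x,c_a),$$

with distance measured in the maximum norm. In billing state $(c,j)$, only action $j$ is priced:

$$P_j(x)=\frac1{\pi_B}\,\chi(x_{j'})\,p^c_j(4x-3e_{j'}).$$

Here $\chi$ equals 0 on $[0,\frac13]$, equals 1 on $[\frac23,1]$, and is linear in between.

The solo state for $s$ matters only to holders of $s$. Constant prices in that state can therefore add any vector we wish to their expected prices. We add:

- for $\langle i\rangle$: 0 on action $i$ and 3 on the others;
- for $(a,\xi)$ with $a=(x,p)$: the vector $p-\xi$;
- for $(0,\xi)$: the vector $-\xi$;
- for $(c,j)$: 0 on action 1, $-2$ on action $j'$, and $M+2$ on the others, where $M$ bounds the absolute values of the billing prices.

Finally, take $\kappa$ small enough that three conditions hold for every $\mu$ and every profile.

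(K1) The reading, billing, and solo states have total weight at most $\eta$.

(K2) For $a=(x,p)$, the vector $U_{u,(a,\xi)}$ is within $\rho/2$ of $u(x^{\text{trial }a})-p+\xi$.

(K3) For each main group signal $s$, the vector $E[u(x^\omega)\mid s]$ is within $\rho/2$ of $u(x^{\text{ordinary}})$.

This is possible because, as $\kappa\to0$, the posteriors of the groups concentrate on their trial or ordinary states. Meanwhile $u$ and the reading prices are bounded independently of $\kappa$. Test groups never appear in billing states.

### 4.4 The Proof of the Implementation Theorem

Fix $\mu$, a good offset, and the table $c$ that fits $\mu$. The *correct action* is $j'$ for each relay $(c,j)$, and is 1 for the relays of all other tables. For $a\in A\cup\{0\}$, let $z^a_u=\sum_\xi\nu(\xi)\sigma_{u,(a,\xi)}$. Consider five conditions on a profile, each with *slack* $r$.

(C1) Every $\sigma_{u,\langle i\rangle}$ is within $r$ of $e_i$.

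(C2) $|x(z^a)-D(a)|\le\delta+r$ for all $a\in A$.

(C3) At every relay, each type's behavior is within $r$ of the correct action.

(C4) $|x(z^0)-y^c|\le\zeta+\delta+r$.

(C5) $d(z^0,\hat z)\le\eta+\delta+r$.

**Proposition 4.5.** *If $\sigma$ satisfies the conditions preceding* (C$k$) *with slack $2\gamma$, then every best response to $\sigma$ satisfies* (C$k$) *with slack 0. Moreover, every profile in $\Sigma_3$ satisfies* (C1)–(C3) *with slack 0.*

*Proof.* *Directives.* At $\langle i\rangle$, action $i$ earns at least $-1$, and every other action earns at most $-2$.

*Test groups.* Let $a=(x,p)$. By (C1), the aggregate in trial $a$ is within $4\gamma$ of $x$. Since $4L\gamma\le\rho/2$, condition (K2) puts $U_{u,(a,\xi)}$ within $\rho$ of $u(x)-p+\xi$. An action that is clearly best in the latter vector is uniquely optimal, so Lemma 4.3 gives (C2).

*Relays.* At relay $(c',j)$, action 1 earns zero. Actions outside $\{1,j'\}$ earn at most $-1$, whatever happens in the billing state. The payoff to $j'$ is within 1 of

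$$2-\frac4\delta\sum_a\operatorname{dist}\big(x^{\text{reading }(c',j,a)},\,c'_a\big).$$

By (C2), each aggregate in this sum is within $\delta+4\gamma\le3\delta$ of $D(a)$. Because the offset is good, it lies in $c_a$ and is at distance at least $\delta$ from every other box. So $j'$ earns at least 1 if $c'=c$, and at most $-1$ otherwise. The correct action is uniquely optimal.

In each of these three steps, the uniquely optimal actions we identified are the same for all profiles satisfying the preceding conditions. This proves the claim about $\Sigma_3$.

*The main group.* Put $b=x(z^0)$. In billing state $(c',j)$ the aggregate is $x=\frac34m+\frac14b$, where $m$ is the relay's action distribution. By (C3), $\chi(x_{j'})=0$ if $c'\ne c$. If $c'=c$, then $\chi(x_{j'})=1$ and $|4x-3e_{j'}-b|\le6\gamma$.

The expected billing prices are therefore within $2nL\cdot6\gamma=\rho/2$ of $p^c(b)$. With (K3), this gives

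$$\big\|U_{u,(0,\xi)}-\big(u(b)-p^c(b)+\xi\big)\big\|\le\rho.\tag{3}$$

By Lemma 4.3, in any best response the main group behavior of type $u$ is within $\delta$ of $\ell(u(b)-p^c(b))$. Lemma 4.2(a) now gives (C4).

If $\sigma$ also satisfies (C4), then $|b-y^c|\le2\zeta$. By (2) and Lemma 4.1,

$$|\ell(u(b)-p^c(b))-\hat z_u|\le\tfrac2\eta\cdot3nL\cdot2\zeta\le\eta.$$

This gives (C5). ■

*Proof of Theorem 3.1.* Suppose that a profile has $d(z^0,\hat z)\le2\eta$ at every good offset. With probability at least $1-3\eta$, the offset is good and the state is ordinary. By (1) and Lemma 4.2(b), the loss is at most

$$10nL\eta+6L\eta+4\cdot3\eta\le19nL\eta<\varepsilon.\tag{4}$$

It remains to verify the supposition in each case.

For (ii), let $T$ be the least positive integer with $(1-\lambda)^T\le\gamma$. If $t\ge t_0+T$, then $\sigma^t$ is an average of $\sigma^{t_0}$, with weight at most $\gamma$, and of best responses to $\sigma^{t_0},\dots,\sigma^{t-1}$. Each condition (C$k$) bounds convex functions of the profile that never exceed 2.

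Proposition 4.5 and induction therefore show that (C$k$) holds with slack $2\gamma$ for all $t\ge kT$. In particular, $d(z^0,\hat z)\le2\eta$ for $t\ge5T$. We have $T\le\lceil\lambda^{-1}\log(1/\gamma)\rceil$, and $T=1$ when $\lambda=1$.

Part (i) follows, since an equilibrium is a constant best response path.

For (iii), inequality (3) holds throughout $\Sigma_3$. Each regular pair of Lemma 4.4 thus has the same uniquely optimal action throughout $\Sigma_3$, and takes it in $\Sigma_4$. That lemma gives $d(z^0,\hat z)\le\eta$. ■

## 5. An Extension: Bounded Prices

Billing prices are large because billing states are rare. They can be avoided if some action is not needed for efficiency, since relays can then use that action to set prices in the ordinary state.

Add a *spare action* $n+1$. It is identical to action 1 in its effects on everyone's payoffs, but the planner counts and prices it separately. An example is staying home and buying a token.

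**Theorem 5.1.** *Let $n\ge2$, add a spare action, and let $\varepsilon\in(0,1)$. There is a price scheme with signals, with all prices in $[-30,30]$, such that for every separable $\mu$, every profile that survives four rounds of deletion of strictly dominated actions is ε-efficient.*

The proof is in the Appendix. Theorems 3.3(iii) and 5.1 together show that an action with no physical significance can make implementation possible.

## 6. Applications

### 6.1 Highway and Computer Networks

Sandholm's Propositions 6.3 and 6.5 assert that total payoffs are concave in his models of departure time choice and computer networks. As stated in the June 2004 version, both assertions fail.

For departure times, take one street with delay $1+w^2$ at utilization $w$, and full spillover from the early period to the late one. If masses $v$ and $w$ drive early and late, total delay is

$$v+w+v^3+w(v+w)^2.$$

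Its Hessian determinant at $v=0$ is $-4w^2$.

For the computer network, take one period and two activities of unit length and bandwidth. Let their delay costs be affine, with intercept 1 and slopes 1 and 3. With masses $v$ and $w$, total cost is

$$v+w+(v+3w)(v+w).$$

Its Hessian determinant is $-4$.

Thus negative externalities with convex costs do not ensure concavity. Both examples are separable and have three actions. Given a bound on types, Theorem 3.1 and Corollary 3.2 apply to them, even if the planner does not know the delay functions.

### 6.2 A Bottleneck with Private Schedules

Let action 1 be staying home, and let actions $2,\dots,n$ be departure periods at a bottleneck of capacity $k$, where $n\ge3$. Queue lengths satisfy

$$q_1=0,\qquad q_i=\max\{0,\;q_{i-1}+x_i-k\}.$$

A commuter who leaves in period $i$ earns $f(i,q_i(x))$. The function $f$ is private, and may reflect her value of time, her preferred arrival time, and her penalties for being early or late.

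Each $q_i$ is 1-Lipschitz. So parts (i) and (ii) of Theorem 3.1 apply whenever each $f$ is bounded by 1 and $L$-Lipschitz in the queue. These types are generally not separable, and Sandholm's price scheme is not defined for them. The instability of untolled departure time choice is studied by Bar-Gera, Boyles, and Ravner (2026).

## 7. Comparison with Standard Mechanisms

*Payoff restrictions.* Like a revelation mechanism, our scheme needs neither concavity nor separability. Unlike Sandholm's price scheme, it needs known payoff bounds and is only approximately efficient. When the externality is unknown, Theorem 3.3(i) shows that the approximation is unavoidable.

*Solution concepts.* For separable types we use strict dominance, which imposes no restriction on timing. For general types, our convergence proof needs best responses with a step size common to all types. We do not claim convergence under every dynamic that Sandholm calls admissible. Some of these fail to eliminate dominated actions (Hofbauer and Sandholm (2011)).

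*Ease of use.* The planner collects no reports, enforces no assignments, and never revises the scheme. But the construction is a possibility result and is not suited to direct use. It has very many states, and it relies on risk neutrality and on precise measurement of a continuum population. Our time bounds also assume that agents respond to expected payoffs, including those in rare states. Learning these from experience would take much longer.

## 8. Conclusion

A planner who only counts actions and charges uniform prices can secure nearly efficient behavior without knowing the externality he is correcting. Within the bounded class studied here, private signals and a third action suffice, and neither can be dropped. The third action matters because it lets some agents determine a price that has no bearing on their own choice. We do not know whether prices can be bounded independently of ε when no spare action is available.

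## Appendix

### The Proof of Theorem 3.3

We use single types with $u_2(x)=f(x_2)$ and all other payoffs zero, where $f$ is one of

$$f_0(t)=\tfrac18,\qquad f_1(t)=\tfrac18+\max\{0,\tfrac34-t\},\qquad f_2(t)=1-t.$$

Under $f_0$ the loss is $E(1-x_2^\omega)/8$. Under $f_2$ it is $E(x_2^\omega-\frac12)^2$. Under $f_1$, total utility is $3/16$ at $x_2=\frac12$, so any state with $x_2^\omega\ge\frac34$ loses at least $1/16$. In such states $f_1$ and $f_0$ agree.

(i) If $\varepsilon=0$, an equilibrium for $f_0$ has $x_2^\omega=1$ in every state. It is then an inefficient equilibrium for $f_1$.

(ii) Each signal now defines a separate game. In an equilibrium for $f_0$, Markov's inequality gives $x_2^\omega\ge\frac34$ with probability at least $1-32\varepsilon$. Keep the behavior at these signals, and use any equilibrium for $f_1$ at the others. The result is an equilibrium for $f_1$. Hence $\varepsilon\ge(1-32\varepsilon)/16$.

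(iii) Define

$$\Psi_f(\sigma)=E\Big[\int_0^{x_2^\omega}f(t)\,dt-\Pi^\omega(x^\omega)\Big].$$

When holders of $s$ move from action $j$ to action $i$, the derivative of $\Psi_f$ is $\Pr(s)$ times their payoff gain. So every maximizer of $\Psi_f$ is an equilibrium.

Let $\sigma$ maximize $\Psi_{f_2}$, and let $\sigma'$ maximize $\Psi_{f_0}$. The difference $\Psi_{f_2}-\Psi_{f_0}$ equals $E\,H(x_2^\omega)$, where $H(t)=\frac78t-\frac12t^2$. Adding the two optimality inequalities gives $E_{\sigma'}H\le E_\sigma H$. On $[0,1]$,

$$\tfrac38t\le H(t)\le\tfrac5{16}+\tfrac38\big(t-\tfrac12\big).$$

Both profiles are ε-efficient in their own economies, so

$$\tfrac38(1-8\varepsilon)\le\tfrac5{16}+\tfrac38\sqrt\varepsilon.$$

This fails for $\varepsilon\le1/121$. ■

### The Proof of Theorem 5.1

Write $\bar x$ for the distribution obtained from $x$ by merging the spare action with action 1. Apply Sections 4.1 and 4.2 to the $n$ original actions. Put $\beta=\varepsilon/8$. The bound on $\|\xi\|$ in Lemma 4.3 vanishes as $\eta\to0$, so we can take $\eta\le\varepsilon/(40nL)$ with $\|\xi\|\le\beta$.

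The offset, directives, and groups are as before. There is now one relay $(a,B)$ for each $a\in A$ and each box $B$. Number the relays $k=1,2,\dots$. Given the offset, the states are as follows.

- *Trial states.* For each $a=(x,p)$ and each $\xi$, there is a state of weight $\eta\nu(\xi)/((n+1)\#A)$. Fraction $\gamma$ gets $(a,\xi)$, and fraction $(1-\gamma)x_i$ gets $\langle i\rangle$. The original actions cost $p-\xi$, and the spare action costs 10.

- *Solo states.* For each $i\le n$, there is a state of weight $\eta/(n+1)$ in which everyone gets $\langle i\rangle$. Action $i$ is free, and all others cost 30.

- *Reading states.* For each relay $(a,B)$, there is a state of weight $\kappa$. Fraction $\gamma$ gets that relay, and the rest are in test group $a$. Action 1 is free, and the other original actions cost 3. The spare action costs $-2+4\min\{1,\operatorname{dist}(\bar x,B)/\delta\}$.

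- *Main states.* There is an ordinary state of weight $1-\beta$, and for each $\xi$ a state of weight $\beta\nu(\xi)$. In each, fraction $\kappa^22^{-k}$ gets relay $k$. The rest are in the main group in the ordinary state, and get $(0,\xi)$ in state $\xi$. The spare action costs 10.

It remains to price the original actions in the main states. For each table $c$, let $t_c$ be the total mass there of the relays $(a,c_a)$, $a\in A$. Distinct tables have distinct $t_c$. When $x_{n+1}=t_c$, charge $p^c(\bar x)$ in the ordinary state and $p^c(\bar x)-\xi/\beta$ in state $\xi$. Interpolate linearly in $x_{n+1}$ between these values, and use the nearest one outside their range. These prices lie in $[-3,3]$.

As $\kappa\to0$, the posteriors of test signals concentrate on their trial states, and those of relays on their reading states. All prices remain bounded. So for small $\kappa$, uniformly in $\mu$ and the profile, a test signal's payoffs are within $\rho/2$ of those in its trial state, and a relay's are within $1/2$ of those in its reading state. We also require that $2\kappa^2\le\eta$ and that the reading states have total weight at most $\eta$.

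Fix a separable $\mu$, a good offset, and the table $c$ that fits $\mu$.

*Round 1.* Directive $\langle i\rangle$ assigns probability at least $1/2$ to its solo state. Action $i$ has an advantage of at least 28 there, and a disadvantage of at most 8 elsewhere, so it is dominant. For the main group, action 1 strictly dominates the spare action.

*Round 2.* For test groups, action 1 strictly dominates the spare action. As in Proposition 4.5, clearly best actions are dominant, so (C2) holds with slack 0.

*Round 3.* In the reading state of $(a,B)$, the distribution $\bar x$ lies in $c_a$ and is at distance at least $\delta$ from all other boxes. The best action there is the spare action if $B=c_a$, and action 1 otherwise. Its margin is at least 2, so it is dominant for the relay.

*Round 4.* Now $x_{n+1}=t_c$ in every main state. Signal $(0,\xi)$ assigns probability $\beta$ to state $\xi$. Its payoff vector on the original actions is therefore an average of two vectors of the form $u(b)-p^c(b)+\xi$. Every regular pair of Lemma 4.4 thus has its clearly best action as a dominant action.

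By that lemma, the allocation in the ordinary state is within $\eta+2\kappa^2\le2\eta$ of $\hat z$. The offset is good and the state ordinary with probability at least $1-3\eta-\beta$. As in (4), the loss is at most $19nL\eta+4\beta\le\varepsilon$. ■
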